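# Log-Density Derivatives in Smoothing Spline ANOVA Models: Minimax Rates in Every $L_u$ Norm by a Corrected Sketching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider log-densities in a ball of a smoothing spline ANOVA space with fixed dimension, interaction order and integer smoothness $m$. For every mixed derivative of order less than $m$ in each variable and every $L_u$ loss, $1\le u\le\infty$, we determine the minimax rate, including the power of the logarithm. A randomly sketched kernel ridge estimator tuned to the derivative attains the $L_2$ rate. After a nonlinear correction, one sketched estimator attains all the rates at once and adapts to $m$ over a given finite range.

## 1. Introduction

Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent observations in $\mathcal X=[0,1]^r$ with common density $e^{f_0}$. For an integer $m\ge1$, write $\mathbb S_m$ for the $L_2$-Sobolev space of order $m$ on $[0,1]$. Either the periodic or the nonperiodic version may be used throughout. Fix $1\le q\le r$, and let $\mathcal H=\mathcal H_m$ be the closed subspace of $\otimes^r\mathbb S_m$ spanned by functions of at most $q$ variables. It carries any fixed Hilbert norm equivalent to the tensor product norm, and $R$ is its reproducing kernel. The parameter set is

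$$\Omega_m(M)=\Big\{f\in\mathcal H_m:\ \|f\|_{\mathcal H}\le M,\ \int_{\mathcal X}e^{f}=1\Big\},\qquad M>0 .$$

The kernel ridge density estimator minimizes

$$L_{n,\lambda}(f)=-\frac1n\sum_{i=1}^nf(\boldsymbol X_i)+\int_{\mathcal X}e^{f}+\lambda\|f\|_{\mathcal H}^2$$

over $\mathcal H$. Given $S\in\mathbb R^{p\times n}$, its sketched version minimizes the same criterion over $\mathcal H_S=\operatorname{span}\{\sum_iS_{ai}R(\boldsymbol X_i,\cdot):a\le p\}$.

Let $\mathbb B_q$ be the set of multi-indices $\boldsymbol\beta\in\mathbb N_0^r$ with at most $q$ nonzero entries. All other derivatives vanish on $\mathcal H$. For $\boldsymbol\beta\in\mathbb B_q$, put

$$b=\max_k\beta_k,\qquad s=\min\big(q,\ \#\{k:\beta_k=b\}\big).$$

Our starting point is the manuscript KRD (2023). Its Theorem 5 bounds the squared $L_2$ error of the unsketched estimator of $\partial^{\boldsymbol\beta}f_0$ by

$$O_P\Big\{\big([\log n]^{q-1}/n\big)^{\frac{2(m-b)}{2m+1}}\Big\}.\tag{1.1}$$

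Its Theorems 2 and 3 give matching lower bounds when $s=q$.

We show that (1.1) is not the optimal rate when $s<q$, and we find the optimal rate for every $L_u$ loss. Let $b\le m-1$, $J=\lceil\log_2n\rceil$ and $u_*=2(2m+1)/(2b+1)>2$. Define

$$\varepsilon_n(m,\boldsymbol\beta,u)=\begin{cases}\big(J^{s-1}/n\big)^{\frac{m-b}{2m+1}},&1\le u<u_*,\\[2pt] \big(J^{\max(s-1,1)}/n\big)^{\frac{m-b}{2m+1}},&u=u_*,\\[2pt] \big(J/n\big)^{\frac{m-b-1/2+1/u}{2m}},&u_*<u<\infty,\\[2pt] J^{\frac{s-1}2}\big(J/n\big)^{\frac{m-b-1/2}{2m}},&u=\infty.\end{cases}\tag{1.2}$$

For fixed $r,q,m,M,\boldsymbol\beta,u$, Theorems 2 and 3 below give

$$\inf_{\widehat g}\sup_{f\in\Omega_m(M)}\mathbb E_f\|\widehat g-\partial^{\boldsymbol\beta}f\|_u^2\asymp\varepsilon_n^2(m,\boldsymbol\beta,u).$$

For example, if $m\ge2$, the $L_2$ rate for the score $\nabla f_0$ has no logarithmic factor, whatever $q$ is. For $u_*<u<\infty$, interactions do not affect the rate of any derivative. Theorem 1 shows that the ridge estimator, with or without a Gaussian sketch, attains the $L_2$ rate when $\lambda$ is tuned to $s$. The corrected estimator of Theorem 2 attains all of (1.2) without using $\boldsymbol\beta$, $u$, $M$ or the exact value of $m$.

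The closest other work is Liu, Li and Li (2023), which extends Lin (2000) to derivatives in regression. It obtains (1.1) under a uniform design, with lower bounds when $s=q$. The number $s$ appears there in an effective dimension and in a sup-norm bound. With their tuning, the squared sup-norm bound is $n^{-(2m-2b-1)/(2m+1)}$ up to logarithms, which is slower than (1.2) by a power of $n$.

Neumann (2000), Akakpo (2016) and Suzuki (2019) treat mixed smoothness under quadratic loss. Cleanthous et al. (2019) use the same integrability index in the loss and in the class. Tuo and Zou (2024) and Hou and Li (2026) study ridge estimates of derivatives on isotropic classes. For isotropic classes, the change of polynomial exponent at $u_*$ is classical (Nemirovski, 1985; Donoho et al., 1996). To our knowledge, the sharp logarithmic factors in (1.2) for $s<q$ and for $2<u<\infty$ are new.

Low-dimensional versions of the penalized likelihood estimator go back to Gu and Qiu (1993) and Gu and Wang (2003). Sketches of the size of the effective dimension were analyzed in regression by Yang et al. (2017). Our correction combines a classical one-step update with Nemirovski's (1985) idea of pairing a multiscale confidence set with an interpolation inequality; see also Grasmair et al. (2018). The new ingredient is a constraint on the total energy of the wavelet coefficients lying over each point. It identifies the logarithm at $u=u_*$.

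## 2. Upper Bound

We write $\|\cdot\|_u$ for Lebesgue norms, $|\cdot|_v$ for sequence norms, and $\mathbb Pg=\int ge^{f_0}$. Unless stated otherwise, constants may depend on all fixed parameters, but not on $n$ or $f_0\in\Omega_m(M)$. All statements are for sufficiently large $n$. Set

$$h_{\boldsymbol\beta}^{-1}=\lambda^{-\frac{2b+1}{2m}}J^{s-1},\qquad h^{-1}=h_{\boldsymbol 0}^{-1}=\lambda^{-\frac1{2m}}J^{q-1}.$$

**Assumption A.** *(i) For some fixed $\epsilon>0$, $n^{-m+\epsilon}\le\lambda\le n^{-\epsilon}$.*

*(ii) $S=[S_1\ \ 0]$, where $S_1\in\mathbb R^{p\times n_1}$ has i.i.d. standard normal entries independent of the data, $n_1=\lceil n/J^q\rceil$, and $p\ge h^{-1}$.*

Part (i) asks that the conditions $\lambda\to0$ and $nh^2\to\infty$ of KRD (2023) hold with a polynomial margin.

**Theorem 1.** *Let $\widehat f$ be the sketched estimator under Assumption A, or the unsketched estimator under Assumption A(i). For every $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$,*

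$$\sup_{f_0\in\Omega_m(M)}\mathbb E\|\partial^{\boldsymbol\beta}(\widehat f-f_0)\|_2^2\le C\Big(\lambda^{1-\frac bm}+n^{-1}\lambda^{-\frac{2b+1}{2m}}J^{s-1}\Big).$$

*If $\lambda\asymp(J^{s-1}/n)^{2m/(2m+1)}$, the right side is of order $\varepsilon_n^2(m,\boldsymbol\beta,2)$.*

### 2.1. The Corrected Estimator

Fix integers $1\le m_0\le\bar m$. Take an orthonormal Daubechies basis of $L_2[0,1]$ of regularity greater than $\bar m$. It is periodized in the periodic case and boundary corrected otherwise (Cohen et al., 1993). After an orthogonal change of basis in the coarsest space, it consists of the constant $1$ and one function for each dyadic interval. We assign level $0$ and the interval $[0,1]$ to the constant. A function whose interval has length $2^{1-j}$ has level $j\ge1$.

Let $\psi_I$ run over the tensor products with at most $q$ nonconstant factors. Each has a level vector $\boldsymbol j(I)$ and a dyadic rectangle $Q_I$. The rectangles with a given level vector partition $\mathcal X$. Write $|\boldsymbol j|=\sum_kj_k$ and $\mathbb I_\ell=\{I:|\boldsymbol j(I)|=\ell\}$. For $\theta\in\mathbb R^{\mathbb I_\ell}$, define

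$$G_{\ell,\boldsymbol\beta}(\theta)(\boldsymbol x)=\Big(\sum_{I\in\mathbb I_\ell}w_{\boldsymbol j(I)}\theta_I^2\,1_{Q_I}(\boldsymbol x)\Big)^{1/2},\qquad w_{\boldsymbol j}=4^{\boldsymbol\beta\cdot\boldsymbol j-b|\boldsymbol j|}\le1,$$

and the norm

$$\mathcal N_\ell(\theta)=\max_{\boldsymbol\beta,v}\max\left\{\frac{|\theta|_\infty}{\sqrt J},\ \ \frac{\|\sum_I\theta_I\partial^{\boldsymbol\beta}\psi_I\|_\infty}{2^{(b+1/2)\ell}J^{s/2}},\ \ \frac{\|G_{\ell,\boldsymbol\beta}(\theta)\|_v}{J^{(s-1)/2}+\sqrt v+2^{-\ell/v}\sqrt J}\right\}.\tag{2.1}$$

The outer maximum is over $\boldsymbol\beta\in\mathbb B_q$ with $b\le\bar m-1$ and over $v\in\{2,\dots,J\}$.

*Step 1.* Compute the sketched estimator $\widetilde f$ from the first $n_0=\lfloor n/2\rfloor$ observations. Use the kernel of $\mathcal H_{m_0}$, $\lambda=n_0^{-2m_0/(4m_0-1)}$ and $p=\lceil h^{-1}\rceil$. Here $h$ and Assumption A are read with $(n_0,m_0)$ in place of $(n,m)$. Put $\widehat\kappa=\exp\|\widetilde f\|_\infty$.

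*Step 2.* For $\ell\le\ell_n=\lceil J/2\rceil$, form $Y_\ell=(Y_I)_{I\in\mathbb I_\ell}$, where

$$Y_I=\int_{\mathcal X}\psi_I(\widetilde f-1)+\frac1{n-n_0}\sum_{i>n_0}\psi_I(\boldsymbol X_i)e^{-\widetilde f(\boldsymbol X_i)}.$$

*Step 3.* Solve the convex problems

$$\check\theta_\ell=\operatorname{argmin}\big\{|\theta|_2:\ \mathcal N_\ell(\theta-Y_\ell)\le\tau\widehat\kappa/\sqrt n\big\},\qquad \ell\le\ell_n .$$

Set $\check f=\sum_{\ell\le\ell_n}\sum_{I\in\mathbb I_\ell}\check\theta_I\psi_I$ if $\widehat\kappa\le n$, and $\check f=0$ otherwise.

**Theorem 2.** *There is a $\tau_0$, depending only on $r,q,\bar m$ and the wavelet basis, such that the following holds for each fixed $\tau\ge\tau_0$. For all integers $m\in[m_0,\bar m]$, all $M>0$, all $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$, and all $1\le u\le\infty$,*

$$\sup_{f_0\in\Omega_m(M)}\mathbb E\|\partial^{\boldsymbol\beta}(\check f-f_0)\|_u^2\le C\varepsilon_n^2(m,\boldsymbol\beta,u).$$

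*The same bound holds for the normalized estimator $\check f-\log\int e^{\check f}$.*

The likelihood in Step 1 is optimized in dimension $p\asymp n^{1/(4m_0-1)}J^{q-1}$. For cubic splines, $m_0=m=2$, this is $n^{1/7}$ up to logarithms, whereas the optimal tuning in Theorem 1 uses $n^{1/5}$. This saving concerns Step 1 only, since the other steps handle $O(\sqrt nJ^{q-1})$ coefficients.

Theorems 1 and 2 are proved in Sections 5 and 6.

## 3. Some Lemmas

### 3.1. Tensor Product Space

For integers $0\le a\le\bar m$, the univariate basis has the following properties, where $j$ denotes the level of $\psi_I$.

- **(W1)** At each level $j$, $\sup_x\sum_I|\psi_I^{(a)}(x)|\le C2^{j(a+1/2)}$.
- **(W2)** For $1\le m\le\bar m$, $\|\sum\theta_I\psi_I\|_{\mathbb S_m}^2\asymp\sum2^{2mj}\theta_I^2$.
- **(W3)** For $2\le u<\infty$, $\|\sum\theta_I\psi_I^{(a)}\|_u\le C\|(\sum2^{j(2a+1)}\theta_I^21_{Q_I})^{1/2}\|_u$.

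For (W1) and (W2), see Giné and Nickl (2016, Section 4.3). For interior wavelets, (W3) follows from the square function characterization of Sobolev spaces on the line (Meyer, 1992, Chapter 6).

The remaining wavelets are bounded in number at each level and are supported within $C2^{-j}$ of the endpoints. Let $c_j$ be the largest value of $2^{j(a+1/2-1/u)}|\theta_I|$ among them at level $j$. Split $[0,1]$ into the sets at distance about $2^{-i}$ from the endpoints. By Young's inequality, the $u$th power of the norm of their sum is at most

$$C\sum_i\Big(\sum_{j\le i+C}2^{(j-i)/u}c_j\Big)^u\le C\sum_jc_j^u.$$

Since $u\ge2$, this is bounded by a multiple of the $u$th power of the right side of (W3).

**Lemma 1.** *Let $m\le\bar m$, and let $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$. For $g=\sum\theta_I\psi_I\in\mathcal H_m$, write $\theta_\ell=(\theta_I)_{I\in\mathbb I_\ell}$ and $G_\ell=G_{\ell,\boldsymbol\beta}(\theta_\ell)$. Then:*

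*(i) $\|g\|_{\mathcal H}^2\asymp\sum_\ell2^{2m\ell}|\theta_\ell|_2^2$, and $\|G_\ell\|_v\le2^{(r-\ell)/v}|\theta_\ell|_2$ for $2\le v\le\infty$.*

*(ii) The sum of $w_{\boldsymbol j}$ over the level vectors occurring in $\mathbb I_\ell$ is at most $C(\ell+1)^{s-1}$, and*

$$\sup_{\boldsymbol x}\sum_{I\in\mathbb I_\ell}|\partial^{\boldsymbol\beta}\psi_I(\boldsymbol x)|^2\le C2^{(2b+1)\ell}(\ell+1)^{s-1}.$$

*(iii) For $2\le u<\infty$, $\|\partial^{\boldsymbol\beta}g\|_u\le C\|(\sum_\ell2^{(2b+1)\ell}G_\ell^2)^{1/2}\|_u$.*

*(iv) For $2\le v<u<\infty$ and $\gamma=b+1/2-1/u$, $\|\partial^{\boldsymbol\beta}g\|_u^v\le C\sum_\ell2^{\gamma v\ell}|\theta_\ell|_v^v$.*

*Proof.* (i) Equivalence of Hilbert norms passes to tensor products, so (W2) gives the first claim. For the second, interpolate between $G_\ell\le|\theta_\ell|_2$ and $\|G_\ell\|_2^2\le2^{r-\ell}|\theta_\ell|_2^2$.

(ii) If $b=0$, then $s=q$ and there are $O((\ell+1)^{q-1})$ level vectors. If $b>0$, exactly $s$ coordinates have $\beta_k=b$. Once the other coordinates of $\boldsymbol j$ are fixed, these can be chosen in at most $(\ell+1)^{s-1}$ ways. Moreover, $w_{\boldsymbol j}\le\prod_{k:\beta_k<b}4^{-j_k}$, which is summable over the other coordinates. The display now follows from (W1).

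By (i), (ii) and the Cauchy–Schwarz inequality, the series for $\partial^{\boldsymbol\beta}g$ converges uniformly, and

$$\|\partial^{\boldsymbol\beta}g\|_\infty\le C\|g\|_{\mathcal H}.\tag{3.1}$$

It therefore suffices to prove (iii) and (iv) for finite sums.

(iii) Property (W3) remains true for vector coefficients with the Euclidean norm. To see this, apply it to $\langle\theta_I,Z\rangle$ with $Z$ standard Gaussian, take the expectation of the $u$th power, and use Minkowski's inequality in $L_{u/2}$ on the right. Applying this version successively in $x_1,\dots,x_r$ gives

$$\|\partial^{\boldsymbol\beta}g\|_u\le C\Big\|\Big(\sum_I2^{2\boldsymbol\beta\cdot\boldsymbol j(I)+|\boldsymbol j(I)|}\theta_I^21_{Q_I}\Big)^{1/2}\Big\|_u,$$

which is the claim.

(iv) In one dimension, put $e_I=2^{-j(a+1/2-1/u)}\psi_I^{(a)}$. Suppose that $|c|_\infty\le1$ and that $c$ is supported on a set $\Lambda$. A point belongs to only one interval at each level, so (W3) gives

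$$\Big\|\sum c_Ie_I\Big\|_u^u\le C\int\Big(\sum_{I\in\Lambda}2^{2j/u}1_{Q_I}\Big)^{u/2}\le C\int\sum_{I\in\Lambda}2^j1_{Q_I}\le C|\Lambda|.$$

For general $c$, order the entries by decreasing magnitude. Those with ranks in $[2^i,2^{i+1})$ are at most $2^{-i/v}|c|_v$. Hence

$$\Big\|\sum c_Ie_I\Big\|_u\le C|c|_v\sum_{i\ge0}2^{i(1/u-1/v)}\le C|c|_v.$$

This inequality tensorizes: apply it in one variable, then move the $L_u$ norm in the other variables inside the $\ell_v$ sum by Minkowski's inequality. Finally, use $\boldsymbol\beta\cdot\boldsymbol j\le b|\boldsymbol j|$. □

Parts (iii) and (iv) are forms of the Littlewood–Paley and Temlyakov inequalities; see Dũng et al. (2018).

Next, define

$$\langle f,g\rangle_\lambda=\mathbb P(fg)+2\lambda\langle f,g\rangle_{\mathcal H}.$$

**Lemma 2.** *For $n^{-m}\le\lambda\le1$, $g\in\mathcal H$, and $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$,*

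$$\|\partial^{\boldsymbol\beta}g\|_\infty^2\le Ch_{\boldsymbol\beta}^{-1}\|g\|_\lambda^2,\qquad\|\partial^{\boldsymbol\beta}g\|_2^2\le C\lambda^{-\frac bm}\|g\|_\lambda^2,\qquad\|g\|_4^2\le C\lambda^{-\frac1{4m}}\|g\|_\lambda^2.$$

*Proof.* Use a basis with $\bar m\ge m$. By (3.1), $e^{f_0}$ is bounded above and away from zero. Thus $\|g\|_\lambda^2\asymp\sum_\ell(1+\lambda2^{2m\ell})|\theta_\ell|_2^2$. The first inequality follows from Lemma 1(ii), the Cauchy–Schwarz inequality and

$$\sum_\ell\frac{2^{(2b+1)\ell}(\ell+1)^{s-1}}{1+\lambda2^{2m\ell}}\le Ch_{\boldsymbol\beta}^{-1}.$$

Lemma 1 also gives $\|\partial^{\boldsymbol\beta}g\|_2^2\le C\sum2^{2b\ell}|\theta_\ell|_2^2$ and $\|g\|_4^2\le C\sum2^{\ell/2}|\theta_\ell|_2^2$. Now use $2^{2a\ell}\le\lambda^{-a/m}(1+\lambda2^{2m\ell})$ with $a=b$ and $a=1/4$. □

### 3.2. Probability Inequalities

**Lemma 3.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. centered vectors in a separable Hilbert space, with $\|\xi_1\|\le B$ and $\mathbb E\langle a,\xi_1\rangle^2\le\sigma^2\|a\|^2$ for all $a$. Put $Z=k^{-1/2}\sum\xi_i$. For any seminorm $N\le\|\cdot\|$ and any $t>0$, with probability at least $1-e^{-t}$,*

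$$N(Z)\le2\mathbb EN(Z)+\sigma\sqrt{2t}+2Bt/\sqrt k.$$

*In particular, if $1\le t\le k$, then $\|Z\|\le6B\sqrt t$ with this probability.*

*Proof.* Write $N$ as a countable supremum of linear functionals of norm at most one, and put $W=N(\sum\xi_i)$. Bousquet (2002) gives $W\le\mathbb EW+\sqrt{2t(k\sigma^2+2B\mathbb EW)}+Bt/3$ with the stated probability, which implies the display. For the last claim, take $\sigma=B$ and use $\mathbb E\|Z\|\le B$. □

**Lemma 4.** *Let $T$ be a subset of the unit sphere of $\mathbb R^{n_1}$, and let $w(T)=\mathbb E\sup_{y\in T}\langle Z,y\rangle$ with $Z$ standard Gaussian. If $w(T)\le\sqrt p/4$, then the kernel of $S_1$ meets $T$ with probability at most $e^{-p/10}$.*

*Proof.* Gordon (1988) gives $\mathbb E\inf_{y\in T}|S_1y|_2\ge p/\sqrt{p+1}-w(T)\ge(2^{-1/2}-1/4)\sqrt p$. The infimum is a $1$-Lipschitz function of $S_1$, so Gaussian concentration applies. □

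## 4. Lower Bound

Fix $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$, and an integer $1\le t\le s$. Relabel the variables so that $\beta_1=\dots=\beta_t=b$. For $\boldsymbol i\in\mathbb N_+^t$, let

$$\varphi_{\boldsymbol i}(\boldsymbol x)=\prod_{k\le t}\cos(2\pi i_kx_k)\prod_{k>t:\ \beta_k>0}\cos(2\pi x_k).$$

These functions are orthogonal and involve at most $q$ variables. For a large integer $\ell$, let $\mathbb J$ be the union of the integer blocks $\prod_{k\le t}[2^{j_k},2^{j_k+1})$ over $\boldsymbol j\in\mathbb N_0^t$ with $|\boldsymbol j|=\ell$ and $j_1\ge\ell/2$. Then

$$d=|\mathbb J|\asymp2^\ell\ell^{t-1}.$$

Let $\mathcal T$ be the span of all translates in $x_1$ of the functions $\varphi_{\boldsymbol i}$, $\boldsymbol i\in\mathbb J$. Write $\mathcal R_u^2=\inf_{\widehat g}\sup_{f\in\Omega_m(M)}\mathbb E_f\|\widehat g-\partial^{\boldsymbol\beta}f\|_u^2$.

**Lemma 5.** *Suppose that $T_1,\dots,T_N\in\mathcal T$, $N\ge4$, satisfy $\|T_a\|_2^2\le d$ and $\|T_a-T_{a'}\|_u\ge\rho$ for $a\ne a'$. Then*

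$$\mathcal R_u\ge c\rho\,d^{-1/2}2^{b\ell}\delta,\qquad\delta=\min\big\{2^{-m\ell},\sqrt{(\log N)/n}\big\}.$$

*Proof.* Every frequency $\boldsymbol\nu$ occurring in $\mathcal T$ has $\nu_1\ne0$, $\prod_{k:\beta_k>0}|\nu_k|^{\beta_k}\asymp2^{b\ell}$ and $\prod_k\max(1,|\nu_k|)\asymp2^\ell$. Termwise integration therefore gives mean-zero functions $g_a\in\mathcal H$ with

$$\partial^{\boldsymbol\beta}g_a=c_0\delta2^{b\ell}d^{-1/2}T_a,\qquad\|g_a\|_2\le Cc_0\delta,\qquad\|g_a\|_{\mathcal H}\le Cc_0.$$

Let $f_a=g_a-\log\int e^{g_a}$. By (3.1), for small $c_0$ we have $\|g_a\|_\infty\le1$ and $f_a\in\Omega_m(M)$. Since $\int g_a=0$ and $\int e^{g_a}\ge1$,

$$KL(e^{f_a},1)\le\int g_a(e^{g_a}-1)\le e\|g_a\|_2^2\le\frac{\log N}{4n},$$

after decreasing $c_0$ if necessary. The mutual information between a uniform index $a$ and the sample is thus at most $(\log N)/4$. By Fano's inequality (Tsybakov, 2008, Chapter 2), every test has average error at least $1-1/4-\log2/\log N\ge1/4$.

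If $\boldsymbol\beta\ne0$, the normalizing constants disappear on differentiation. If $\boldsymbol\beta=0$, they reduce distances by at most a factor of two, because $\|F-\int F\|_u\le2\|F\|_u$. The targets $\partial^{\boldsymbol\beta}f_a$ are therefore separated by $c\rho d^{-1/2}2^{b\ell}\delta$. Applying the testing bound to the target nearest to $\widehat g$ completes the proof. □

**Theorem 3.** *For all integers $m\ge1$, all $M>0$, all $\boldsymbol\beta\in\mathbb B_q$ with $b\le m-1$, and all $1\le u\le\infty$, we have $\mathcal R_u\ge c\,\varepsilon_n(m,\boldsymbol\beta,u)$.*

***Proof of Theorem 3.*** First take $t=s$ and $T_\omega=\sum_{\boldsymbol i\in\mathbb J}\omega_{\boldsymbol i}\varphi_{\boldsymbol i}$ with $\omega\in\{-1,1\}^d$. The average of $\|T_\omega\|_4^4$ is at most $3d^2$, so at least half of the sign vectors satisfy $\|T_\omega\|_4^4\le6d^2$. A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. We can therefore select $N\ge e^{d/8}/2$ of these vectors at mutual distance greater than $d/4$.

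For the difference $T$ of two selected polynomials, $\|T\|_2^2\ge2^{-r}d$, and Hölder's inequality gives

$$\|T\|_u\ge\|T\|_1\ge\|T\|_2^3/\|T\|_4^2\ge c\sqrt d.$$

Choose $2^{(2m+1)\ell}\asymp n/J^{s-1}$. Then $\delta\asymp2^{-m\ell}$, and Lemma 5 yields

$$\mathcal R_u\ge c(J^{s-1}/n)^{\frac{m-b}{2m+1}},\qquad1\le u\le\infty.\tag{4.1}$$

Next choose $2^{2m\ell}\asymp n/J$ and $N=2^{\lceil\ell/2\rceil}$, so that again $\delta\asymp2^{-m\ell}$. For $z\in\{0,1/N,\dots,(N-1)/N\}$, put

$$T_z(\boldsymbol x)=\sum_{\boldsymbol i\in\mathbb J}\varphi_{\boldsymbol i}(x_1-z,x_2,\dots,x_r).$$

At the point $(z,0,\dots,0)$, $T_z$ equals $d$. For $z'\ne z$, $T_{z'}$ vanishes there, because $N$ divides the length $2^{j_1}$ of each block in the first coordinate. Thus $\|T_z-T_{z'}\|_\infty\ge d$. With $t=s$, Lemma 5 gives

$$\mathcal R_\infty\ge c\sqrt d\,2^{-(m-b)\ell}\asymp J^{\frac{s-1}2}(J/n)^{\frac{m-b-1/2}{2m}}.\tag{4.2}$$

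With $t=1$, we have $d=2^\ell$. Now $T_z-T_{z'}$ is a trigonometric polynomial in $x_1$ of degree less than $2d$, multiplied by a fixed function of the other variables. By Bernstein's inequality for trigonometric polynomials, the first factor has modulus at least $d/2$ on an interval of length $c/d$. We may take $\rho=cd^{1-1/u}$, and obtain

$$\mathcal R_u\ge c(J/n)^{\frac{m-b-1/2+1/u}{2m}},\qquad1\le u<\infty.\tag{4.3}$$

At $u=u_*$, the exponent in (4.3) equals $(m-b)/(2m+1)$. Hence (4.1)–(4.3) cover all four cases of (1.2). □

## 5. Density Estimation

A bound holds *with overwhelming probability* if, for every fixed $D$, it holds with probability at least $1-n^{-D}$ for large $n$, uniformly in $f_0$. Its constant may depend on $D$. Assumption A(i) implies

$$\lambda/h+J^{q+1}/(nh^2)\le n^{-c}\quad\text{for some }c>0.\tag{5.1}$$

For the unsketched estimator, read $\mathcal H_S=\mathcal H$ throughout this section.

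**Lemma 6.** *Under Assumption A, let $f_*$ be the $\langle\cdot,\cdot\rangle_{\mathcal H}$-orthogonal projection of $f_0$ on $\mathcal H_S$. With overwhelming probability, $\|f_*-f_0\|_\lambda^2\le C\lambda$.*

*Proof.* Only the sketched case needs proof. Let $\mu=C_1\lambda$, where $C_1\ge1$ is a constant chosen below. Let $K^\mu_{\boldsymbol x}$ represent evaluation at $\boldsymbol x$ under $\langle\cdot,\cdot\rangle_\mu$. Lemma 2 gives $\|K^\mu_{\boldsymbol x}\|_\mu^2\le CC_1^{-1/(2m)}h^{-1}$, with $C$ free of $C_1$.

Put $Eg=n_1^{-1/2}(g(\boldsymbol X_i))_{i\le n_1}$. Apply Lemma 3, in the Hilbert–Schmidt norm, to the centered versions of $K^\mu_{\boldsymbol X_i}\otimes K^\mu_{\boldsymbol X_i}$. With overwhelming probability, for all $g\in\mathcal H$,

$$\big||Eg|_2^2-\mathbb Pg^2\big|\le Ch^{-1}\sqrt{J/n_1}\,\|g\|_\mu^2\overset{\text{(i)}}\le\tfrac14\|g\|_\mu^2,\tag{5.2}$$

where (i) uses (5.1).

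Condition on the data, and let $T=\{Eg:|Eg|_2=1,\ \|g\|_\mu\le2\}$. For large $C_1$,

$$w(T)\le2n_1^{-1/2}\mathbb E\Big\|\sum_{i\le n_1}Z_iK^\mu_{\boldsymbol X_i}\Big\|_\mu\le2\sup_{\boldsymbol x}\|K_{\boldsymbol x}^\mu\|_\mu\le\sqrt p/4.$$

Since $p\ge n^{\epsilon/(2m)}$, Lemma 4 shows that, with overwhelming probability, $S_1Eg=0$ implies $|Eg|_2\le\|g\|_\mu/2$. For such $g$, (5.2) gives $\mathbb Pg^2\le\|g\|_\mu^2/2$, that is, $\mathbb Pg^2\le2\mu\|g\|_{\mathcal H}^2$.

The function $g=f_0-f_*$ satisfies $S_1Eg=0$ by the reproducing property, and $\|g\|_{\mathcal H}\le M$. The result follows. □

Let $K_{\boldsymbol x}^{\boldsymbol\beta}$ represent $g\mapsto\partial^{\boldsymbol\beta}g(\boldsymbol x)$ under $\langle\cdot,\cdot\rangle_\lambda$, and write $K_{\boldsymbol x}=K_{\boldsymbol x}^{\boldsymbol 0}$. Let $\Pi$ be the orthogonal projection on $\mathcal H_S$ for this inner product. Define

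$$\zeta=\frac1n\sum_{i=1}^n(K_{\boldsymbol X_i}-\mathbb EK_{\boldsymbol X_i})=\zeta_1+\zeta_2,\qquad U=\Pi\zeta_2,$$

where $\zeta_1$ collects the terms with $i\le n_1$. Note that $\Pi$ and $\zeta_2$ are independent. The next lemma is a Bahadur representation in the manner of Shang and Cheng (2013).

**Lemma 7.** *Under Assumption A, with overwhelming probability,*

$$\|\widehat f-f_0\|_\infty\le1,\qquad\|\widehat f-f_0-U\|_\lambda^2\le C\big(\lambda+n^{-1}\lambda^{-\frac1{2m}}\big).$$

*Proof.* By Lemmas 2 and 3, with overwhelming probability,

$$\|\zeta\|_\lambda^2\le\frac{CJ}{nh},\qquad\|\zeta_1\|_\lambda^2\le\frac{Cn_1J}{n^2h}\le Cn^{-1}\lambda^{-\frac1{2m}}.\tag{5.3}$$

We work on this event and that of Lemma 6. Differentiation gives

$$DL_{n,\lambda}(f_0+g)\phi=\langle g-\zeta,\phi\rangle_\lambda+2\lambda\langle f_0,\phi\rangle_{\mathcal H}+\mathbb P\{(e^g-1-g)\phi\}.$$

If $\|g\|_\infty\le1$, then $|e^g-1-g|\le g^2$, and hence

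$$\big|DL_{n,\lambda}(f_0+g)\phi-\langle g-\zeta,\phi\rangle_\lambda\big|\le\big(M\sqrt{2\lambda}+\|g\|_\infty\|g\|_\lambda\big)\|\phi\|_\lambda.\tag{5.4}$$

Put $\delta^2=\lambda+J/(nh)$, so that $\delta^2/h\le n^{-c}$ by (5.1). Take $\phi\in\mathcal H_S$ with $\|\phi\|_\lambda=B\delta$, and let $g=f_*+\phi-f_0$. For fixed $B$, Lemma 2 gives $\|g\|_\infty=o(1)$ uniformly in $\phi$. Thus (5.4) implies

$$DL_{n,\lambda}(f_*+\phi)\phi\ge B\delta^2\{B-C-o(1)\},$$

with $C$ free of $B$. For large $B$ this is positive, and convexity forces $\|\widehat f-f_*\|_\lambda\le B\delta$. Therefore $\widehat g=\widehat f-f_0$ satisfies $\|\widehat g\|_\lambda\le C\delta$ and $\|\widehat g\|_\infty^2\le Cn^{-c}$.

The derivative at $\widehat f$ vanishes on $\mathcal H_S$. Using (5.4) again,

$$\|\Pi(\widehat g-\zeta)\|_\lambda^2\le C(\lambda+n^{-c}\delta^2)\le C\big(\lambda+n^{-1}\lambda^{-\frac1{2m}}\big).$$

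Finally,

$$\widehat g-U=\Pi(\widehat g-\zeta)+\Pi\zeta_1+(\mathrm{Id}-\Pi)(f_*-f_0).$$

The last two terms are bounded by (5.3) and Lemma 6. □

For $\phi_{\boldsymbol x}=\Pi K_{\boldsymbol x}^{\boldsymbol\beta}$, self-adjointness of $\Pi$ and Lemma 2 give

$$\partial^{\boldsymbol\beta}U(\boldsymbol x)=\frac1n\sum_{i>n_1}\{\phi_{\boldsymbol x}(\boldsymbol X_i)-\mathbb P\phi_{\boldsymbol x}\},\qquad\mathbb P\phi_{\boldsymbol x}^2\le\|\phi_{\boldsymbol x}\|_\lambda^2\le Ch_{\boldsymbol\beta}^{-1}.\tag{5.5}$$

Given $\Pi$, the summands are independent and centered.

**Lemma 8.** *Under Assumption A(ii) with $\lambda=n^{-2m/(4m-1)}$, with overwhelming probability,*

$$\|\widehat f-f_0\|_\infty\le1,\qquad\|\widehat f-f_0\|_4^2\le Cn^{-1/2}.$$

*Proof.* Assumption A(i) holds with $\epsilon=1/3$. Also $n^{-1}\lambda^{-1/(2m)}\le\lambda$, because $4m-1\ge2m+1$. Lemmas 2 and 7 give the first claim and

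$$\|\widehat f-f_0-U\|_4^2\le C\lambda^{1-\frac1{4m}}=Cn^{-1/2}.$$

For $\boldsymbol\beta=0$ in (5.5), Lemma 2 also gives $\|\phi_{\boldsymbol x}\|_\infty\le Ch^{-1}$. By Rosenthal's inequality, for each fixed $k\ge4$,

$$\mathbb E\|U\|_4^k\le\sup_{\boldsymbol x}\mathbb E|U(\boldsymbol x)|^k\le C_k\{(nh)^{-k/2}+(nh)^{1-k}\}.$$

Since $nh\ge n^{2/3}J^{1-q}$, Markov's inequality with large $k$ shows that $\|U\|_4^2\le n^{-1/2}$ with overwhelming probability. □

### 5.1. Derivative Estimation

***Proof of Theorem 1.*** By (5.5), $\mathbb E\|\partial^{\boldsymbol\beta}U\|_2^2\le C/(nh_{\boldsymbol\beta})$. On the event of Lemma 7, Lemma 2 gives

$$\|\partial^{\boldsymbol\beta}(\widehat f-f_0-U)\|_2^2\le C\big(\lambda^{1-\frac bm}+n^{-1}\lambda^{-\frac{2b+1}{2m}}\big).$$

These two bounds control the risk on that event.

On its complement, $L_{n,\lambda}(\widehat f)\le L_{n,\lambda}(0)=1$ and (3.1) imply $\lambda\|\widehat f\|_{\mathcal H}^2\le1+C\|\widehat f\|_{\mathcal H}$. Thus $\|\widehat f\|_{\mathcal H}\le Cn^m$. Taking $D=2m+1$ shows that the complement contributes $O(1/n)$. □

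## 6. Uniform Convergence

Let $\theta_I^0=\int f_0\psi_I$. We first show that the true coefficients are feasible in Step 3, uniformly over the levels.

**Lemma 9.** *There is a $\tau_0$, depending only on $r,q,\bar m$ and the basis, with the following property. For $m_0\le m\le\bar m$ and $f_0\in\Omega_m(M)$, with probability at least $1-2n^{-2\bar m-5}$,*

$$\widehat\kappa\le e^{1+\|f_0\|_\infty},\qquad\max_{\ell\le\ell_n}\mathcal N_\ell(Y_\ell-\theta_\ell^0)\le\tau_0\widehat\kappa/\sqrt n.$$

*Proof.* The set $\Omega_m(M)$ lies in a ball of $\mathcal H_{m_0}$. By Lemma 8, outside an event of probability $n^{-2\bar m-5}$, the function $g=f_0-\widetilde f$ satisfies $\|g\|_\infty\le1$ and $\|g\|_4^2\le\sqrt{J/n}$ for large $n$. Condition on such a $\widetilde f$. The bound on $\widehat\kappa$ is then immediate. In the rest of this proof, constants depend only on $r,q,\bar m$ and the basis.

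*Bias.* We have $\mathbb EY_I-\theta_I^0=\int\psi_I(e^g-1-g)$. Bessel's inequality gives

$$|\mathbb EY_\ell-\theta_\ell^0|_2\le\|g\|_4^2\le\sqrt{J/n}.$$

By Lemma 1(i) and (ii), applied with smoothness $\bar m$, we have $\mathcal N_\ell\le CJ^{-1/2}|\cdot|_2$ for $\ell\le\ell_n$. Hence $\mathcal N_\ell(\mathbb EY_\ell-\theta_\ell^0)\le C/\sqrt n$.

*Noise.* Put $Z=\sqrt{n-n_0}\,(Y_\ell-\mathbb EY_\ell)/\widehat\kappa$. It has the form in Lemma 3 with $\sigma^2=e$, since

$$\widehat\kappa^{-2}\int\Big(\sum_Ia_I\psi_I\Big)^2e^{f_0-2\widetilde f}\le e|a|_2^2.$$

By Lemma 1(ii), we can take $B=Cn^{1/4}J^{q/2}$. Thus, for a seminorm $N\le\alpha|\cdot|_2$ and any $t>0$, with probability at least $1-e^{-t}$,

$$N(Z)\le2\mathbb EN(Z)+C\alpha(\sqrt t+t/J).\tag{6.1}$$

We treat the three terms of (2.1) in turn. In the union bounds we take $t=C_2J$ with $C_2$ large.

For the first term, apply (6.1) to each $|Z_I|$. This gives $|Z|_\infty\le C\sqrt J$.

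For the second, apply (6.1) to $|\sum_IZ_I\partial^{\boldsymbol\beta}\psi_I(\boldsymbol x)|$ at the points of a grid of mesh $n^{-\bar m-3}$. By Lemma 1(ii), both $\alpha$ and the expectation are at most $C2^{(b+1/2)\ell}J^{(s-1)/2}$. Since $|Z|_2\le Cn$, (W1) bounds the gradient of the sum by $Cn^{\bar m+3}$. The resulting bound $C2^{(b+1/2)\ell}J^{s/2}$ therefore extends from the grid to $\mathcal X$.

For the third, write $G=G_{\ell,\boldsymbol\beta}(Z)$. For fixed $\boldsymbol x$, $G(\boldsymbol x)$ is a seminorm of $Z$ with $\alpha=1$, and

$$\mathbb EG(\boldsymbol x)^2\le e\sum_{\boldsymbol j}w_{\boldsymbol j}\le CJ^{s-1}.$$

Integrating the tail bound (6.1) gives, uniformly for $2\le v\le J$,

$$\mathbb E\|G\|_v\le\sup_{\boldsymbol x}\{\mathbb EG(\boldsymbol x)^v\}^{1/v}\le C(J^{(s-1)/2}+\sqrt v).$$

Now apply (6.1) to the seminorm $\|G\|_v$, for which Lemma 1(i) allows $\alpha=C2^{-\ell/v}$. We obtain

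$$\|G\|_v\le C\big(J^{(s-1)/2}+\sqrt v+2^{-\ell/v}\sqrt J\big).$$

Over all $\ell$, $\boldsymbol\beta$ and $v$, the number of events used is at most a power of $n$ depending only on $r$ and $\bar m$. A union bound gives $\mathcal N_\ell(Z)\le C$ at every level $\ell\le\ell_n$, with probability at least $1-n^{-2\bar m-5}$. Adding the bias and using $\widehat\kappa\ge1$ completes the proof. □

### 6.1. Rates of the Corrected Estimator

***Proof of Theorem 2.*** The vector $Y_\ell$ is always feasible in Step 3. If $\widehat\kappa\le n$, it follows that $|\check\theta_\ell|_2\le|Y_\ell|_2\le Cn^2$. Hence $\|\partial^{\boldsymbol\beta}\check f\|_\infty\le Cn^{\bar m+2}$ in all cases. The complement of the event in Lemma 9 thus contributes $O(1/n)=O(\varepsilon_n^2)$ to the risk.

From now on we work on that event, and the argument is deterministic. Put $\check\theta_\ell=0$ for $\ell>\ell_n$, and write

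$$\Delta_\ell=\check\theta_\ell-\theta_\ell^0,\qquad G_\ell=G_{\ell,\boldsymbol\beta}(\Delta_\ell),\qquad \mathcal E=\partial^{\boldsymbol\beta}(\check f-f_0),\qquad\eta=\sqrt{J/n}.$$

Feasibility of the true coefficients gives $|\check\theta_\ell|_2\le|\theta_\ell^0|_2$ at every level. By Lemma 1(i),

$$\sum_\ell2^{2m\ell}|\Delta_\ell|_2^2\le C,\qquad\sum_\ell2^{(2m+1)\ell}\|G_\ell\|_2^2\le C.\tag{6.2}$$

For $\ell\le\ell_n$, the triangle inequality gives $\mathcal N_\ell(\Delta_\ell)\le C/\sqrt n$. For $\ell>\ell_n$, (6.2) gives $|\Delta_\ell|_2\le C/\sqrt n$. Consequently, for all $\ell\ge0$ and $v\in\{2,\dots,J\}$,

$$|\Delta_\ell|_\infty\le C\eta,\qquad\|G_\ell\|_v\le\frac C{\sqrt n}\big(J^{(s-1)/2}+\sqrt v+2^{-\ell/v}\sqrt J\big).\tag{6.3}$$

*Case 1: $u<u_*$.* By monotonicity of the norms, we may assume $u\ge2$. For an integer $v>u$, define $\alpha\in(0,1]$ by $1/u=\alpha/2+(1-\alpha)/v$. As $v\to\infty$, $\alpha\to2/u>(2b+1)/(2m+1)$. Fix $v$ so large that

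$$\alpha(m+1/2)>b+1/2.\tag{6.4}$$

Let $\sigma^2=J^{s-1}/n$, and choose $\ell_0$ with $2^{-(m+1/2)\ell_0}\asymp\sigma$. Since $2^{\ell_0}$ grows polynomially in $n$, we have $2^{-\ell_0/v}\eta\le C\sigma$.

For $\ell\le\ell_0$, (6.3) gives $\|G_\ell\|_u\le C(\sigma+2^{-\ell/v}\eta)$. For $\ell>\ell_0$, Hölder's inequality, (6.2) and (6.3) give

$$\|G_\ell\|_u\le\|G_\ell\|_2^\alpha\|G_\ell\|_v^{1-\alpha}\le C\sigma2^{-\alpha(m+1/2)(\ell-\ell_0)}.$$

Therefore

$$\|\mathcal E\|_u\overset{\text{(i)}}\le C\sum_\ell2^{(b+1/2)\ell}\|G_\ell\|_u\overset{\text{(ii)}}\le C\sigma2^{(b+1/2)\ell_0}\asymp\sigma^{\frac{2(m-b)}{2m+1}}.$$

Here (i) follows from Lemma 1(iii). Step (ii) sums geometric series, using $1/v<1/2$ below $\ell_0$ and (6.4) above it.

*Case 2: $u=u_*$.* Now let $\sigma^2=J^{\max(s-1,1)}/n$. The function $G_\ell$ is constant on dyadic cubes of side $2^{-\ell}$. For $\ell\le\ell_n$, (6.3) with $v=J$ gives

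$$\|G_\ell\|_\infty\le2^{r\ell/J}\|G_\ell\|_J\le C\sigma.$$

The same bound holds for $\ell>\ell_n$, since $G_\ell\le|\Delta_\ell|_2$.

Put $F^2=\sum_\ell2^{(2m+1)\ell}G_\ell^2$, so that $\|F\|_2\le C$ by (6.2). Let $\alpha=(2b+1)/(2m+1)=2/u_*$. Following the pointwise splitting device of Hedberg (1972), we split the next sum where its two bounds cross:

$$\sum_\ell2^{(2b+1)\ell}G_\ell^2\le C\sum_{\ell\in\mathbb Z}2^{(2b+1)\ell}\min\{\sigma^2,2^{-(2m+1)\ell}F^2\}\le C\sigma^{2(1-\alpha)}F^{2\alpha}.$$

Lemma 1(iii) then yields

$$\|\mathcal E\|_{u_*}\le C\sigma^{1-\alpha}\|F\|_2^\alpha\le C\sigma^{\frac{2(m-b)}{2m+1}}.$$

*Case 3: $u_*<u<\infty$.* Let $\gamma=b+1/2-1/u$. Then $\gamma<m$ and $\gamma u>2m$, so we can fix $v\in(2,u)$ with $\gamma v>2m$. By (6.2) and the first bound in (6.3),

$$|\Delta_\ell|_v^v\le|\Delta_\ell|_\infty^{v-2}|\Delta_\ell|_2^2\le C\min(\eta,2^{-m\ell})^{v-2}2^{-2m\ell}.$$

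Let $\ell_1=\lfloor m^{-1}\log_2(1/\eta)\rfloor\le\ell_n$. Lemma 1(iv) gives

$$\|\mathcal E\|_u^v\le C\eta^{v-2}\sum_{\ell\le\ell_1}2^{(\gamma v-2m)\ell}+C\sum_{\ell>\ell_1}2^{-(m-\gamma)v\ell}\le C\eta^{v(m-\gamma)/m}.$$

This is the third rate in (1.2).

*Case 4: $u=\infty$.* Use the second term of (2.1) for $\ell\le\ell_1$. For $\ell>\ell_1$, use Lemma 1(ii) and (6.2). Then

$$\begin{aligned}\|\mathcal E\|_\infty&\le C\eta J^{\frac{s-1}2}\sum_{\ell\le\ell_1}2^{(b+1/2)\ell}+C\sum_{\ell>\ell_1}(\ell+1)^{\frac{s-1}2}2^{-(m-b-1/2)\ell}\\&\le CJ^{\frac{s-1}2}\eta^{(m-b-1/2)/m}.\end{aligned}$$

This proves the bound for $\check f$.

Normalization matters only when $\boldsymbol\beta=0$. On the event of Lemma 9, $\check f$ is bounded by (6.2) and (3.1), so $|\log\int e^{\check f}|\le C\|\check f-f_0\|_1\le C\|\check f-f_0\|_u$. On its complement, $|\log\int e^{\check f}|\le\|\check f\|_\infty$, and the first paragraph of the proof applies. □
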